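# The Critical-Value Capacity of a Polyhedral Cone: an Exact Formula and Simplicial Cones of Polynomial Capacity

Claude

*Autonomous unpublished manuscript*

The critical-value capacity of a convex cone is the largest number of critical values that a linear form can have when it is minimized over the unit vectors of the cone. Seeger bounded the capacity of a polyhedral cone by counting faces. He asked when this bound is attained, and whether every simplicial cone in dimension $n$ has capacity $2^n-1$. We replace the bound by an exact formula and characterize the polyhedral cones that attain it. All simplicial cones in dimension $n$ attain it if and only if $n\le 3$. Our main result is that, for every $n\ge2$, some simplicial cone in dimension $n$ has capacity at most $n^{12}$.

*Keywords:* Polyhedral cone, simplicial cone, critical value, complementarity problem, concurrent normals.

*2020 Mathematics Subject Classification:* 52B11, 90C26, 90C33.

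## 1. Introduction

Let $K$ be a nonzero closed convex cone in a Euclidean space $E$, with dual cone $K^*$. A *critical point* of the problem
$$\min\{\langle y,x\rangle : x\in K,\ \|x\|=1\}\tag{1}$$
is a unit vector $x\in K$ such that $y-\langle y,x\rangle x\in K^*$. The corresponding *critical values* $\langle y,x\rangle$ form a set denoted by $\mathrm{LCV}(y,K)$. Seeger [11] introduced the *critical-value capacity*
$$\mathfrak a(K)=\sup_{y\in E}\operatorname{card}[\mathrm{LCV}(y,K)].$$
For polyhedral $K$, he proved in [11, Theorem 2.9] that
$$\mathfrak a(K)\le \mathfrak n_{\rm reg}(K)+2\,\mathfrak n_{\rm deg}(K).\tag{2}$$
Here $\mathfrak n_{\rm reg}(K)$ counts the faces that are not linear subspaces, and $\mathfrak n_{\rm deg}(K)$ is $0$ if $K$ is pointed and $1$ otherwise.

A cone is *simplicial* if it is generated by a basis of $E$. In dimension $n$, the bound (2) is then $2^n-1$, and it is attained when the basis is orthogonal [11, Proposition 2.10]. Two questions are left open in [11]. Which polyhedral cones give equality in (2)? Do all simplicial cones give equality? We answer both.

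Let $\Pi^F$ be the orthogonal projector onto the span of a face $F$. We call $F$, possibly the zero face, *active at* $y$ if
$$\Pi^Fy\in\operatorname{ri}(F)\quad\text{and}\quad y-\Pi^Fy\in K^*.$$
Let $N(y)$ be the number of active faces. Put $\chi(y)=1$ if $y\in K^*$ and $\chi(y)=0$ otherwise.

**Theorem 1.1.** *Let $K$ be a nonzero polyhedral cone.*

(a) *One has $\mathfrak a(K)=\max_{y\in E}\{N(y)+1-2\chi(y)\}$. This number is odd unless $K$ is a linear subspace.*

(b) *Equality holds in* (2) *if and only if there exists $y\in E$ such that*
$$\Pi^Fy\in\operatorname{ri}(F)\quad\text{for every face }F\text{ with }\dim F\ge2.\tag{3}$$

The second theorem is the main one. It shows that the capacity can be polynomial in the dimension even when the number of faces is exponential.

**Theorem 1.2.** *Let $\mathfrak s(n)$ be the least capacity of a simplicial cone in $\mathbb R^n$.*

(a) *$\mathfrak s(n)=2^n-1$ if and only if $n\le3$.*

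(b) *$n+1\le\mathfrak s(n)\le n^{12}$ for all $n\ge2$.*

We have not optimized the exponent $12$, and we do not determine the exact order of $\mathfrak s(n)$.

### 1.1. On earlier work

The closest results concern concurrent normals of polytopes. Nasonov, Panina and Siersma [8] use active regions, parity, averaging and inscribed spheres to count normals, and Section 2 adapts these ideas to cones. Their skew spherical triangles are the source of the example behind Theorem 1.2(a). Further lower bounds for normals are given in [7]. Products of examples of bounded dimension still have exponential capacity, because the number of active faces is multiplicative. We know of no earlier subexponential bound for $\mathfrak s(n)$.

Condition (3) is a conic variant of perfect centering, studied by Broadie [2], Dobbins [3] and Pavlík [10]. In the simplicial case it is also related to the $n$-step vectors of complementarity theory [6, 9]. Note that (3) imposes nothing on extreme rays. This is why skew triangles give no counterexample in dimension three.

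The upper bound in Theorem 1.2(b) uses one substantial external result, an inequality of Brakensiek, Gopi and Makam [1] for generic linear codes, recalled in Section 3.1. Related counting conditions appear in Whiteley [12]. We also use two classical devices of linear programming: parametric objectives [4] and ordered fields of rational functions [5].

## 2. The polyhedral case

In this section $K$ is a nonzero polyhedral cone and $P_K$ is the metric projection onto $K$. For a face $F$, put $F^\diamond=K^*\cap F^\perp$. The first lemma sharpens [11, Proposition 2.8].

**Lemma 2.1.** *The positive elements of $\mathrm{LCV}(y,K)$ are the nonzero numbers $\|\Pi^Fy\|$ with $F$ active at $y$. There is exactly one nonpositive element if $y\notin\operatorname{int}K^*$, and none otherwise.*

*Proof.* Let $x$ be critical with value $\sigma>0$, and let $x\in\operatorname{ri}(F)$. The vector $y-\sigma x\in K^*$ is orthogonal to $x$, hence to $F$. Thus $\Pi^Fy=\sigma x$ and $F$ is active. The converse follows by normalizing $\Pi^Fy$.

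If $\sigma\le0$, then $-y=|\sigma|x-(y-\sigma x)$ is the Moreau decomposition of $-y$, so $\sigma=-\|P_K(-y)\|$. Finally, the minimum value of (1) is critical [11, Proposition 2.5], and it is positive exactly when $y\in\operatorname{int}K^*$. □

Call $y$ *generic* if it avoids the boundaries of $K^*$ and of all the cones $F+F^\diamond$, and if the numbers $\|\Pi^Fy\|$ for nonzero faces $F$ are positive and distinct. Almost every vector is generic. Lemma 2.1 gives
$$\operatorname{card}[\mathrm{LCV}(y,K)]=N(y)+1-2\chi(y)\quad\text{for generic }y.\tag{4}$$

Consider the map $T=2P_K-\mathrm{Id}$. By Moreau's theorem, each $x\in E$ can be written uniquely as $v-v'$ with $v\in\operatorname{ri}(F)$ and $v'\in F^\diamond$ for some face $F$. Then $Tx=v+v'$. So the points $x\in T^{-1}(y)$ correspond bijectively to the faces $F$ active at $y$, with $P_Kx=\Pi^Fy$. The map $T$ is continuous, and it is orthogonal on each of the cones $F-F^\diamond$, which tile $E$. In particular, it is nonexpansive and preserves norms.

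**Lemma 2.2.** *Let $Z\subseteq T^{-1}(y)$ and $\varepsilon>0$. Some generic $y'$ within distance $\varepsilon$ of $y$ has at least $|Z|$ preimages within distance $\varepsilon$ of $Z$.*

*Proof.* We may assume that the balls of radius $\varepsilon$ centered at the points of $Z$ are disjoint. Their union $\Omega$ is mapped into the ball of radius $\varepsilon$ centered at $y$. Since $T$ is piecewise orthogonal,
$$\int|T^{-1}(y')\cap\Omega|\,dy'=\operatorname{vol}\Omega.$$
The mean of the integrand over the latter ball is therefore $|Z|$. □

*Proof of Theorem 1.1.* (a) We show that each side of (4) attains its maximum over $E$ at a generic vector. For the right side, apply Lemma 2.2 with $Z=T^{-1}(y)$, and note that $\chi(y')\le\chi(y)$ near $y$.

For the left side, take $Z=\{x\in T^{-1}(y):P_Kx\ne0\}$. The vector $y$ has at most $|Z|$ positive critical values. The vector $y'$ has at least $|Z|$ positive critical values that stay bounded away from zero as $\varepsilon\to0$. If $y$ also has a nonpositive critical value, then the minimum value of (1) for $y'$ is at most $\varepsilon$, which gives one more critical value. This proves the formula.

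If $K$ is not a subspace, choose $x\in K$ with $-x\notin K$. An equality $-x=v+v'$ with $v\in K$ and $v'\in K^*$ would give $\|v'\|^2=-\langle v',x+v\rangle\le0$, hence $-x\in K$. So the proper map $T$ is not onto, and its degree is zero. Each preimage of a generic $y$ contributes $\pm1$ to the degree. Hence $N(y)$ is even and $\mathfrak a(K)$ is odd.

(b) The total number of faces is $f=\mathfrak n_{\rm reg}(K)+1$. Suppose that equality holds in (2), and let $y$ be a generic maximizer. If $K$ is unpointed or $y\in K^*$, then (4) forces $N(y)=f$, so all faces are active. Otherwise $N(y)=f-2$. In that case the zero face is inactive, and so is an extreme ray on which $\langle y,\cdot\rangle$ is negative. All other faces are then active, and (3) holds.

Conversely, (3) is an open condition, so we may assume that it holds for a generic $y$. Let $H$ be a nonzero face, and let $F\supset H$ be a face of dimension $\dim H+1$. The form $\langle y-\Pi^Hy,\cdot\rangle$ vanishes on $H$. At the point $\Pi^Fy\in\operatorname{ri}(F)$, its value is $\|\Pi^Fy\|^2-\|\Pi^Hy\|^2\ge0$. It is therefore nonnegative on $F$. As $K$ is contained in the sum of $\operatorname{span}H$ and these faces $F$, we get $y-\Pi^Hy\in K^*$.

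If $K$ is unpointed, all faces are thus active, and (4) gives $f+1$ critical values. If $K$ is pointed, all faces of dimension at least two are active, and the unit generator of each extreme ray $H$ is critical with value $\pm\|\Pi^Hy\|$. This gives $f-1$ distinct values. In both cases (2) is an equality. □

**Example 2.3.** Let $K$ be generated by a basis whose pairwise inner products are nonpositive. Every principal submatrix of the Gram matrix has a nonnegative inverse. Hence each $y\in\operatorname{int}K^*$ satisfies (3), and $\mathfrak a(K)=2^{\dim E}-1$. This extends [11, Proposition 2.10].

### 2.1. First consequences for simplicial cones

*Proof of Theorem 1.2(a) and of the lower bound in (b).* Let $\nu_1,\dots,\nu_n$ be the inner unit facet normals of a simplicial cone $K$. Define $y$ by $\langle y,\nu_i\rangle=1$ for all $i$. Its projection $y-\nu_i$ onto the span of the $i$-th facet lies in the relative interior of that facet. So $K$ and all its facets are active. For $n\le3$, this gives (3). For $n\ge2$, it gives $N(y)\ge n+1+\chi(y)$, hence $\mathfrak a(K)\ge n+1$.

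Now let $n\ge4$. Take $K=K_0\times\mathbb R_+^{n-3}$, where $K_0$ is generated by
$$g_1=(1,0,0),\qquad g_2=(1,1,0),\qquad g_3=(-1,-2,1).$$
Condition (3), applied to the faces $F\times\mathbb R^{n-3}_+$, would give $y=\sum\alpha_ig_i$ with $\Pi^Fy\in\operatorname{ri}(F)$ for every nonzero face $F$ of $K_0$. The face $K_0$ requires all $\alpha_i>0$. The face generated by $g_1,g_2$ requires $\alpha_2>2\alpha_3$. But then $\langle y,g_3\rangle=-\alpha_1-3\alpha_2+6\alpha_3<0$, so the condition fails for the ray of $g_3$. □

## 3. Simplicial cones of polynomial capacity

Fix $n\ge2$. Write $\mathbb N_j=\{1,\dots,j\}$ and $a_+=\max\{a,0\}$.

Our Gram matrix will depend on parameters $t_1\ll\dots\ll t_{n+1}$. We send them to infinity one at a time, starting with the largest. At each step, the solutions of the associated complementarity problem form clusters, and each cluster gives a limit problem. The main task is to construct an integer weight of polynomial size whose total does not increase in this process.

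### 3.1. Two generic flags

Let $\mathbb F_0=\mathbb R$ and $\mathbb F_j=\mathbb F_{j-1}(t_j)$ for $1\le j\le n+1$. Order $\mathbb F_j$ so that the indeterminate $t_j$ exceeds every element of $\mathbb F_{j-1}$.

For a vector $x$ over $\mathbb F_j$, let $\deg x$ be the largest degree in $t_j$ of its entries, with $\deg0=-\infty$. If $\deg x\le0$, its value at $t_j=\infty$ is a vector $\lim x$ over $\mathbb F_{j-1}$. Limits preserve weak inequalities.

For a subspace $Y$, put $\lim Y=\{\lim x:x\in Y,\ \deg x\le0\}$. This space has the same dimension as $Y$, as one sees by reducing a basis with respect to a maximal minor of largest degree. Consequently, $\lim(Y^\perp)=(\lim Y)^\perp$.

Choose positive real numbers $\xi_{d,i}$ that are algebraically independent over $\mathbb Q$, and set
$$R=(\xi_{d,i}\,t_i^{\,d})_{d,i\in\mathbb N_n}.$$
The entries of $R$ are algebraically independent over $\mathbb Q$. All its minors are positive, by induction and expansion along the last column.

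We write $r_d$ for the $d$-th row of $R$, truncated to the length required by the context. For $0\le d\le j\le n$, define subspaces of $\mathbb F_j^j$ by
$$V_d^j=\operatorname{span}\{r_1,\dots,r_d\},\qquad W_d^j=(V^j_{j-d})^\perp.$$
The letter $X$ stands for either $V$ or $W$, with the convention $X^j_{j+1}=X^j_j$. The map $p$ deletes the last coordinate.

**Lemma 3.1.** (a) *After changing the signs of some coordinates, there is a basis $b_1,\dots,b_j$ such that, for each $d$, the vectors $b_1,\dots,b_d$ span $X_d^j$ and have positive $d\times d$ minors. In particular, any $d$ entries of a vector of $X_d^j$ can be prescribed, and they determine the vector.*

(b) *For $0\le d\le j-1$,*
$$\lim p(X_d^j)=\lim p\big(X^j_{d+1}\cap\{x_j=0\}\big)=X_d^{j-1}.$$

*Proof.* Part (a) is clear for $V$. For $W$, multiply the $i$-th coordinate by $(-1)^i$ and use the complementary minor formula for orthogonal subspaces.

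For (b), the space $p(V_d^j)$ is spanned by $r_1,\dots,r_d$. The space $V^j_{d+1}\cap\{x_j=0\}$ has the basis
$$r_i-\theta_ir_{i+1}\quad(1\le i\le d),\qquad\theta_i=R_{i,j}/R_{i+1,j},\tag{5}$$
and $\deg\theta_i=-1$. This proves (b) for $V$. Taking orthogonal complements exchanges the two operations and gives (b) for $W$. □

We use the following result. Let $\Gamma$ be a $D\times M$ matrix over a field of characteristic zero, with $D\le M$ and with entries algebraically independent over $\mathbb Q$. If $L\ge2$ distinct vectors of its row space agree with a given vector in $\zeta_1,\dots,\zeta_L$ positions, then
$$\sum_{a=1}^L(\zeta_a-D)\le M-D-1.\tag{6}$$
This is the property LD-MDS$(L-1)$ of [1, Definition 1.8]. It holds by [1, Theorem 1.12], since the dual of a generic code is generic, and a generic code is MDS$(L)$ by [1, Definition 1.7].

**Lemma 3.2.** *Let $U\subseteq\mathbb N_j$, $c\in\mathbb F_j^j$ and $L\ge2$. Let $x^1,\dots,x^L$ be distinct vectors such that $x^a\in c+X^j_{d_a}$ has at least $\zeta_a\ge d_a$ zeros in $U$. If $0\le d_0\le\min_a d_a$, then*
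$$\sum_{a=1}^L(\zeta_a-d_a)\le|U|-d_0-1.$$

For $L=1$ one has the trivial bound $|U|-d_0$. We use it without further mention.

*Proof.* There is a $j\times j$ matrix $C$, with algebraically independent entries, whose first $d$ rows span $X_d^j$ for every $d$. For $V$, take the leading block of $R$. For $W$, take its inverse transpose with the rows reversed.

Form $\Gamma$ from the columns of $C$ indexed by $U$ and the last $j-d_0$ columns of the identity matrix. It has rank $j$, because $|U|\ge d_0$. Write $x^a=c+\beta^aC$. The distinct vectors $\beta^a\Gamma$ agree with $(-c_U,0)$ in at least $\zeta_a+j-d_a$ positions.

Let $S$ be a $j\times j$ matrix of new indeterminates. Since $\mathbb Q(SC,S)=\mathbb Q(C,S)$, the entries of $S\Gamma$ are algebraically independent. Over the enlarged field, $S\Gamma$ and $\Gamma$ have the same row space. Apply (6) with $D=j$ and $M=|U|+j-d_0$. □

For a nonempty family $\mathcal G$ of $k$-element sets, put
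$$\omega(\mathcal G)=\Big|\bigcup_{J\in\mathcal G}J\Big|-k,\qquad\tilde\omega(\mathcal G)=k-\Big|\bigcap_{J\in\mathcal G}J\Big|.$$

**Corollary 3.3.** *Let $\mathcal G$ be a family of $k$-element subsets of $\mathbb N_j$. Suppose that vectors $x^J$, $J\in\mathcal G$, lie in one coset of $X_k^j$, and that $x^J$ vanishes on $J$. If the map $J\mapsto x^J$ has fibers $\mathcal G_1,\dots,\mathcal G_L$ with $L\ge2$, then*
$$\sum_a\omega(\mathcal G_a)\le\omega(\mathcal G)-1.$$
*The same holds for $\tilde\omega$ if the vectors lie in one coset of $X^j_{j-k}$ and $x^J$ vanishes off $J$.*

*Proof.* The vector attached to $\mathcal G_a$ vanishes on the union of the members of $\mathcal G_a$. Apply Lemma 3.2 with $U=\bigcup_{J\in\mathcal G}J$ and $d_a=d_0=k$. For $\tilde\omega$, pass to complements. □

### 3.2. A potential that does not increase under limits

An *$X$-datum of order $j$ and rank $l$* is a pair $(U,A)$, where $U\subseteq\mathbb N_j$ and $A$ is a coset of $X_l^j$. For $x\in\mathbb F_j^j$, set
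$$d(x)=\min\{d\ge l+1:x\in A+X_d^j\},\qquad e(x)=\big(|\{i\in U:x_i=0\}|-d(x)\big)_+.$$
Let $\bar e=(|U|-l-1)_+$. Lemma 3.2 shows that $\sum_xe(x)\le\bar e$. Hence the *potential*
$$\Psi(U,A)=\bar e^{\,2}-\sum_xe(x)^2$$
is a nonnegative integer. Moreover,
$$\Psi(U,A)=0\ \Longrightarrow\ \text{some vector of }A+X^j_{l+1}\text{ vanishes on }U.\tag{7}$$
Indeed, either $\bar e=0$ and Lemma 3.1(a) applies, or some $x$ has $e(x)=\bar e>0$.

A *ball* of radius $\rho\in\mathbb Z$ is a set
$$B=\{x\in\mathbb F_j^{j-1}:\deg(x-c)\le\rho\}.$$
Two balls are nested or disjoint, and every point of a ball is a center. We fix a center $c$ such that $c_i=0$ whenever some point of $B$ has $i$-th entry zero, and put
$$\pi_B(x)=\lim t_j^{-\rho}(x-c),\qquad U_B=\{i\in U\setminus\{j\}:c_i=0\}.$$
The fibers of $\pi_B$ are balls of radius $\rho-1$, called the *children* of $B$. For the child $B'=\pi_B^{-1}(\bar x)$, the set $U_{B'}$ consists of the zeros of $\bar x$ in $U_B$.

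Assume that $1\le l\le j-2$, and define
$$A_d=p(A+X_d^j)\quad(l\le d\le j-1),$$
$$A'_d=p\big((A+X^j_{d+1})\cap\{x_j=0\}\big)\quad(l-1\le d\le j-1).$$
Note that $A'_{l-1}\subseteq A_l$. By Lemma 3.1(b), each of the sets $\pi_B(A_d\cap B)$ and $\pi_B(A'_d\cap B)$ is either empty or a coset of $X_d^{j-1}$.

Call $B$ *central* if $j\in U$ and $B$ meets $A'_{l-1}$. In that case
$$\pi_B(A_d\cap B)=\pi_B(A'_d\cap B)\qquad(l\le d\le j-1),\tag{8}$$
because both cosets contain $\pi_B(A'_{l-1}\cap B)$.

A ball meeting $A_l$ carries the datum $(U_B,\pi_B(A_l\cap B))$, of order $j-1$ and rank $l$. Denote its potential by $\Psi_0(B)$. A central ball also carries the datum $(U_B,\pi_B(A'_{l-1}\cap B))$, of rank $l-1$. Denote its potential by $\Psi_1(B)$. Put $\Psi(B)=\Psi_1(B)$ if $B$ is central, and $\Psi(B)=\Psi_0(B)$ otherwise.

**Proposition 3.4.** *Let $1\le l\le j-2$. Then $\Psi_0(B)\le\Psi(B)$ for every ball $B$ meeting $A_l$, and the sum over all such balls satisfies*
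$$\sum_B\Psi(B)\le\Psi(U,A).$$

*Proof.* We use the following fact about nonnegative integers:
$$\sum_ae_a\le e\ \Longrightarrow\ (e-1)_+^2-\sum_a(e_a-1)_+^2\le e^2-\sum_ae_a^2.\tag{9}$$
It amounts to the inequality $\sum_a(2e_a-1)_+\le(2e-1)_+$.

*Step 1: Local formulas.* For any ball $B$ and $h\in\{l,l+1\}$, put
$$d_h(B)=\min\{d\ge h:B\cap A_d\ne\emptyset\},\qquad e_h(B)=(|U_B|-d_h(B))_+.$$
The minimum exists because $A_{j-1}$ is the whole space. A child $\pi_B^{-1}(\bar x)$ meets $A_d$ exactly when $\bar x\in\pi_B(A_d\cap B)$. Therefore, whenever the left sides are defined,
$$\Psi_0(B)=e_{l+1}(B)^2-\sum_{B'}e_{l+1}(B')^2,\qquad\Psi_1(B)=e_l(B)^2-\sum_{B'}e_l(B')^2,\tag{10}$$
where $B'$ runs over the children of $B$.

For a central ball, Lemma 3.2 gives $\sum_{B'}e_l(B')\le e_l(B)$. Also, $e_{l+1}(B)=(e_l(B)-1)_+$ and $e_{l+1}(B')\ge(e_l(B')-1)_+$. So (9) yields $\Psi_0(B)\le\Psi_1(B)$.

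*Step 2: A finite tree.* It suffices to bound the sum over a finite set $\mathcal T$ of balls meeting $A_l$. Choose a ball $B_0$ that contains these balls, a point of $A'_{l-1}$, and all $p(x)$ with $e(x)>0$. Add to $\mathcal T$ the ball $B_0$ and all balls lying between a member of $\mathcal T$ and $B_0$. For a ball $B\subseteq B_0$, let
$$\Sigma(B)=\sum_{B''\in\mathcal T,\ B''\subseteq B}\Psi(B''),\qquad Z(B)=\{x:e(x)>0,\ p(x)\in B\}.$$
Then $\Sigma(B)=0$ if $B\notin\mathcal T$. Every $x\in Z(B)$ satisfies
$$d(x)\ge d_{l+1}(B),\qquad\{i\in U:x_i=0\}\subseteq U_B\cup\{j\}.\tag{11}$$
Define $e^-(x)$ like $e(x)$, with $U\setminus\{j\}$ in place of $U$. Thus $(e(x)-1)_+\le e^-(x)\le e(x)$.

*Step 3: Noncentral balls.* If $B$ is noncentral or $B\notin\mathcal T$, then
$$\Sigma(B)+\sum_{x\in Z(B)}e^-(x)^2\le e_{l+1}(B)^2.\tag{12}$$
For $B\notin\mathcal T$, this follows from (11) and Lemma 3.2 applied to $U_B$. For a noncentral $B\in\mathcal T$, it follows by induction from the leaves: sum (12) over the children, which are noncentral, and use (10).

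If $j\notin U$, no ball is central and $e^-=e$. Since $e_{l+1}(B_0)\le\bar e$, inequality (12) for $B_0$ completes the proof in that case.

*Step 4: Central balls.* Let $j\in U$. We claim that
$$\Sigma(B)+\sum_{x\in Z(B)}e(x)^2\le e_l(B)^2\tag{13}$$
whenever $B\subseteq B_0$ is central or is a child of a central ball. There are three cases.

First, suppose that $B$ meets $A_l$, and that it is noncentral or outside $\mathcal T$. By (11) and Lemma 3.2,
$$\sum_{x\in Z(B)}e(x)\le\big(|U_B|+1-(l+1)\big)_+=e_l(B).$$
Since $e_{l+1}(B)=(e_l(B)-1)_+$, inequalities (12) and (9) give (13).

Second, suppose that $B$ misses $A_l$, so that its parent is central. Then $\Sigma(B)=0$ and $d_l(B)=d_{l+1}(B)$. It suffices to prove that $\sum_{x\in Z(B)}e(x)\le e_l(B)$.

- If $|Z(B)|\ge2$, apply Lemma 3.2 to $U_B\cup\{j\}$.
- If $Z(B)=\{x\}$ and $x_j\ne0$, use (11).
- If $Z(B)=\{x\}$ and $x_j=0$, then $p(x)\in A'_{d(x)-1}$. By (8) for the parent, $B$ meets $A_{d(x)-1}$. Hence $e(x)\le|U_B|+1-d(x)\le e_l(B)$.

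Third, suppose that $B\in\mathcal T$ is central. Then (13) follows by induction, on summing over the children and using (10).

Finally, $B_0$ is central and $e_l(B_0)\le\bar e$. So (13) for $B_0$ is the required bound. □

### 3.3. Counting solutions of the limit problems

Let $1\le l\le j$ and $\tilde l=j-l+1$. For $v\in V_l^j$, let $q(v)$ be the coefficient of $r_l$ in $v$. For $u\in W^j_{\tilde l}=(V^j_{l-1})^\perp$, put $m(u)=\langle r_l,u\rangle$. Then
$$\langle u,v\rangle=m(u)q(v),\qquad\ker q=V^j_{l-1},\qquad\ker m=W^j_{\tilde l-1}.\tag{14}$$

**Definition 3.5.** A *system of order $j$ and rank $l$* consists of a nonempty family $\mathcal J$ of subsets of $\mathbb N_j$ of equal size, a $V$-datum $(U,A)$ of rank $l$, a $W$-datum $(\tilde U,\tilde A)$ of rank $\tilde l$, and vectors $w^J\in A$, $z^J\in\tilde A$ for $J\in\mathcal J$, such that:

(S1) $J\subseteq U$, and $w^J$ is zero on $J$ and nonnegative on $U$.

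(S2) $J^c\subseteq\tilde U$, and $z^J$ is zero on $J^c$ and nonnegative on $\tilde U$.

(S3) For some nonzero $\lambda\in\mathbb F_j$ and all distinct $J,J'\in\mathcal J$,
$$m(z^J-z^{J'})=\lambda\,q(w^J-w^{J'})\ne0.$$

The *size* of the system is $|\mathcal J|$, and its *weight* is $\Psi(U,A)\Psi(\tilde U,\tilde A)$.

The weight is at most $(j-l)^2(l-1)^2\le j^4/16$.

**Lemma 3.6.** *A system of order $j$ and weight zero has size at most $j^2/2+3$.*

*Proof.* The argument uses only (7), (14) and Lemma 3.1(a), which are symmetric in the two data. So we may assume that $\Psi(U,A)=0$, and also that $|\mathcal J|\ge2$. Consider the polyhedron
$$Q=\{w\in A:w_i\ge0\text{ for }i\in U,\ w_i=0\text{ for }i\notin\tilde U\}.$$
All its constraints have indices in $U$, and it contains every $w^J$.

A nonzero difference $z^J-z^{J'}$ has at least $l$ nonzero entries, all in $U$. Hence $|U|\ge l$, and $Q$ contains no line. The direction of an edge of $Q$ has at least $l-1$ zeros, so it is not in $V^j_{l-1}$. Thus $q$ vanishes on no edge direction.

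The form $\langle z^J,\cdot\rangle$ is nonnegative on $Q$ and vanishes at $w^J$. Fix $J_0\in\mathcal J$ and map $Q$ to the plane by
$$w\mapsto(s,\eta)=\big(q(w-w^{J_0}),\langle z^{J_0},w\rangle\big).$$
Let $s_J$ be the abscissa of the image of $w^J$. By (14) and (S3), the numbers $s_J$ are distinct, and this image minimizes $\eta+\lambda s_Js$. So the lower boundary of the image of $Q$ is a convex polygonal graph having a supporting line of slope $-\lambda s_J$ at $s_J$. Each open interval on which the graph is affine contains at most one $s_J$. If the graph has $h$ vertices, endpoints included, then $|\mathcal J|\le2h+1$.

Each of these vertices lifts to a face of $Q$ on which $s$ is constant, hence to a vertex of $Q$. Consecutive lifts are joined by an $s$-increasing edge path, inside the face lying over the segment between them. It remains to show that such a path in $Q$ has at most $l(j-l)+1\le j^2/4+1$ vertices.

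By (7), some $x^*\in A+V^j_{l+1}$ vanishes on $U$. If $x^*\in A$, it is the only vertex of $Q$. Assume that $x^*\notin A$, and use the coordinates and basis of Lemma 3.1(a). For $|H|=d<j$, let $f_H$ be the vector of $b_{d+1}+V_d^j$ that vanishes on $H$. Cramer's rule gives
$$\operatorname{sign}(f_H)_i=(-1)^{|\{a\in H:\,a>i\}|}\qquad(i\notin H).$$
The vertices of $Q$ have the form $x^*+\gamma f_H$, with $|H|=l$ and a fixed $\gamma\ne0$. Adjacent vertices correspond to sets $H=H_0\cup\{i\}$ and $H'=H_0\cup\{i'\}$. Then $f_H-f_{H'}=\kappa f_{H_0}$, where $\kappa$ is the coefficient of $b_l$. Evaluating at $i'$ shows that $\kappa$ has the sign of $i'-i$.

Consequently, the integer $\sum_{a\in H}a$ is strictly monotone along the path. It can take at most $l(j-l)+1$ values. □

**Lemma 3.7.** *Given a system of order $j$ and positive weight, there are at most $2j$ systems of order $j-1$, with families $\mathcal J^\nu$, such that their total weight is at most the given weight and*
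$$|\mathcal J|-1\le1+\sum_\nu(|\mathcal J^\nu|-1).$$

*Proof.* Positive weight implies $l\le j-2$ and $\tilde l\le j-2$. So $l\ge3$, and Proposition 3.4 applies to both data. Split $\mathcal J$ into $\mathcal J_0=\{J:j\notin J\}$ and $\mathcal J_1=\{J:j\in J\}$.

*Step 1: The two halves have different scales.* Let $\epsilon\in\{0,1\}$, and let $J,J'\in\mathcal J_\epsilon$ be distinct. Put $v=p(w^J-w^{J'})$ and $u=p(z^J-z^{J'})$. We claim that
$$\deg u-\deg v=\deg\lambda-2\epsilon.\tag{15}$$
For $\epsilon=0$, let $r'_d=p(r_d)$ and $\lambda_0=\lambda$. For $\epsilon=1$, let $r'_d=p(r_d-\theta_dr_{d+1})$ and $\lambda_1=\theta_{l-1}^2\lambda$, with $\theta_d$ as in (5). In both cases $\lim r'_d=r_d$, and (S3) gives
$$v=\sum_{d\le l-\epsilon}\beta_dr'_d,\qquad\langle r'_d,u\rangle=0\ \ (d<l-\epsilon),\qquad\langle r'_{l-\epsilon},u\rangle=\lambda_\epsilon\beta_{l-\epsilon}\ne0.\tag{16}$$
For $\epsilon=1$, we have used $q(w^J-w^{J'})=-\theta_{l-1}\beta_{l-1}$ and $\langle r'_{l-1},u\rangle=-\theta_{l-1}m(z^J-z^{J'})$.

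Consider the nonzero vectors $\hat v=\lim t_j^{-\deg v}v$ and $\hat u=\lim t_j^{-\deg u}u$. The first lies in $V^{j-1}_{l-\epsilon}$, so it has fewer than $l-\epsilon$ zeros. The second is orthogonal to $V^{j-1}_{l-\epsilon-1}$, so it has at least $l-\epsilon$ nonzero entries. By (S1) and (S2), $u_iv_i\le0$ for every $i$. Hence $\langle\hat u,\hat v\rangle<0$.

By (14), in order $j-1$ and rank $l-\epsilon$, both $q(\hat v)$ and $m(\hat u)$ are nonzero. With (16), this means that
$$\deg v=\deg\beta_{l-\epsilon},\qquad\deg u=\deg(\lambda_\epsilon\beta_{l-\epsilon}).$$
This proves (15). It also gives
$$m(\hat u)=\hat\lambda_\epsilon\,q(\hat v)\ne0,\tag{17}$$
where $\hat\lambda_\epsilon$ is the leading coefficient of $\lambda_\epsilon$.

*Step 2: The new systems.* A *cluster* is a set $\mathcal G=\{J\in\mathcal J_\epsilon:p(w^J)\in B\}$ with at least two members, where $B$ is a ball. Take $B$ as small as possible. Let $\tilde B$ be the smallest ball containing the vectors $p(z^J)$, $J\in\mathcal G$. By (15), the radius of $\tilde B$ minus that of $B$ is $\deg\lambda-2\epsilon$. Thus *the pair $(B,\tilde B)$ determines $\epsilon$, and hence $\mathcal G$.*

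The children of $B$ split $\mathcal G$ into at least two parts, each a cluster or a singleton. Select one $J$ from each part, and take the sets $J\setminus\{j\}$ with the vectors $\pi_B(pw^J)$ and $\pi_{\tilde B}(pz^J)$. Choose the data as follows.

- If $\epsilon=0$, then $\tilde B$ is central. Use the data that define $\Psi_0(B)$ and $\Psi_1(\tilde B)$.
- If $\epsilon=1$, then $B$ is central. Use the data that define $\Psi_1(B)$ and $\Psi_0(\tilde B)$.

Conditions (S1) and (S2) pass to the limit by our choice of centers, and (S3) is (17). We obtain a system of order $j-1$ and rank $l-\epsilon$, whose weight is at most $\Psi(B)\Psi(\tilde B)$.

Different clusters give different pairs of balls. By Proposition 3.4, the total weight is at most
$$\Big(\sum_B\Psi(B)\Big)\Big(\sum_{\tilde B}\Psi(\tilde B)\Big)\le\Psi(U,A)\Psi(\tilde U,\tilde A).$$

*Step 3: Counting.* The clusters and singletons of a nonempty $\mathcal J_\epsilon$ form a rooted tree. Hence $|\mathcal J_\epsilon|-1$ is the sum, over its clusters, of the number of parts minus one. This gives the stated inequality for sizes.

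Let $k$ be the size of the members of $\mathcal J$. If $k\ge l$, apply Corollary 3.3 to the vectors $\pi_B(pw^J)$, $J\in\mathcal G$. It shows that splitting a cluster lowers the sum of the values of $\omega$ by at least one. If $k<l$, the same holds for $\tilde\omega$, by using the vectors $\pi_{\tilde B}(pz^J)$. They define the same parts, by (15). So each half has at most $j$ clusters. □

**Proposition 3.8.** *Every system of order $n$ has size at most $n^8$.*

*Proof.* Apply Lemma 3.7 repeatedly, stopping at systems of weight zero. At each order the total weight is at most $n^4/16$. Since weights are integers, the lemma is applied at most $n^5/16$ times. At most $1+n^6/8$ systems of weight zero occur. By Lemma 3.6,
$$|\mathcal J|\le1+\frac{n^5}{16}+\Big(1+\frac{n^6}8\Big)\Big(\frac{n^2}2+2\Big)\le n^8.\qquad\square$$

### 3.4. Construction of the cone

Write $t=t_{n+1}$ and set
$$G=R^\top\operatorname{diag}(t^{-1},\dots,t^{-n})\,R.$$
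Call $J\subseteq\mathbb N_n$ a *support for* $b\in\mathbb F_{n+1}^n$ if there is a vector $z^J$, positive on $J$ and zero elsewhere, such that $w^J=b-Gz^J$ is nonnegative and vanishes on $J$.

**Proposition 3.9.** *Every $b\in\mathbb F_{n+1}^n$ has fewer than $n^{12}$ nonempty supports.*

*Proof.* Let $\mathcal G$ be a nonempty family of supports for $b$, all of size $k$. We prove by induction on $|\mathcal G|$ that
$$|\mathcal G|\le1+n^9\,\omega(\mathcal G)\,\tilde\omega(\mathcal G).\tag{18}$$
We may assume that $|\mathcal G|\ge2$, so that $\omega(\mathcal G)\ge1$ and $\tilde\omega(\mathcal G)\ge1$. Let $B$ and $\tilde B$ be the smallest balls in $\mathbb F_{n+1}^n$ containing the $w^J$ and the $z^J$, respectively. Denote their radii by $\rho$ and $\tilde\rho$.

For distinct $J,J'\in\mathcal G$, put $u=z^J-z^{J'}$ and $m_d=\langle r_d,u\rangle$. Then
$$v=w^J-w^{J'}=-\sum_dt^{-d}m_dr_d.$$
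Since $R$ is invertible over $\mathbb F_n$, we have $\deg u=\max_d\deg m_d$ and $\deg v=\max_d(\deg m_d-d)$. Hence $l=\tilde\rho-\rho$ belongs to $\mathbb N_n$, and $\deg m_d\le\min\{\tilde\rho,\rho+d\}$ for all $d$.

It follows that the vectors $\bar w^J=\pi_B(w^J)$ and $\bar z^J=\pi_{\tilde B}(z^J)$ satisfy
$$\bar w^J-\bar w^{J'}\in V_l^n,\qquad\bar z^J-\bar z^{J'}\in W^n_{n-l+1},\qquad m(\bar z^J-\bar z^{J'})=-q(\bar w^J-\bar w^{J'}).$$
They also satisfy (S1) and (S2), with $U=\bigcup_{J\in\mathcal G}J$ and $\tilde U=\bigcup_{J\in\mathcal G}J^c$. Call $J$ and $J'$ equivalent if $q(\bar w^J-\bar w^{J'})=0$. Choosing one member from each class gives a system of order $n$. By Proposition 3.8, there are at most $n^8$ classes.

Suppose that $k\ge l$. Within one class, the vectors $\bar w^J$ lie in a coset of $V^n_{l-1}$ and have at least $l$ zeros each. By Lemma 3.2, at most $n$ of them are distinct. So the map $J\mapsto\bar w^J$ has fibers $\mathcal G_1,\dots,\mathcal G_L$ with $L\le n^9$. Also $L\ge2$, by the minimality of $B$. The induction hypothesis, Corollary 3.3 and the inequality $\tilde\omega(\mathcal G_a)\le\tilde\omega(\mathcal G)$ give
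$$|\mathcal G|\le L+n^9\big(\omega(\mathcal G)-1\big)\tilde\omega(\mathcal G)\le n^9\omega(\mathcal G)\tilde\omega(\mathcal G).$$
If $k<l$, then $n-k\ge n-l+1$. The same argument applies to the vectors $\bar z^J$, with $\omega$ and $\tilde\omega$ exchanged. This proves (18).

Finally, $\omega(\mathcal G)\tilde\omega(\mathcal G)\le k(n-k)\le n^2/4$. Summing over $k\in\mathbb N_n$, we find at most $n+n^{12}/4<n^{12}$ nonempty supports. □

*Proof of the upper bound in Theorem 1.2(b).* Consider any family of $n^{12}$ nonempty subsets of $\mathbb N_n$. The requirement that all its members be supports for one vector $b$ is a finite set of linear equations and weak or strict linear inequalities in the unknowns $b$ and $z^J$. By Proposition 3.9, it has no solution over $\mathbb F_{n+1}$. Fourier–Motzkin elimination verifies this through finitely many arithmetic operations and sign tests in that field.

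There are finitely many such families, so only finitely many rational functions of $t_1,\dots,t_{n+1}$ occur in these verifications. Choose positive real values for $t_1,\dots,t_{n+1}$, successively and sufficiently large, so that all these functions, and $\det R$, are defined and keep their signs. The same eliminations then show that every $b\in\mathbb R^n$ has fewer than $n^{12}$ nonempty supports for the resulting real matrix $G$.

This matrix is positive definite, so it is the Gram matrix of a basis $g_1,\dots,g_n$ of $\mathbb R^n$. Let $K$ be the cone generated by this basis. Given $y\in\mathbb R^n$, put $b_i=\langle y,g_i\rangle$. The face generated by $\{g_i:i\in J\}$ is active at $y$ exactly when $J$ is a support for $b$. By Lemma 2.1, problem (1) has at most $n^{12}-1$ positive critical values and at most one other. Therefore $\mathfrak a(K)\le n^{12}$. □

## References

[1] J. Brakensiek, S. Gopi, V. Makam: *Generic Reed-Solomon codes achieve list-decoding capacity*, in: Proc. 55th ACM Symposium on Theory of Computing (2023). Statement numbers refer to arXiv:2206.05256.

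[2] M. N. Broadie: *A theorem about antiprisms*, Linear Algebra Appl. 66 (1985) 99–111.

[3] M. G. Dobbins: *Antiprismless, or: Reducing combinatorial equivalence to projective equivalence in realizability problems for polytopes*, arXiv:1307.0071.

[4] S. Gass, T. Saaty: *The computational algorithm for the parametric objective function*, Naval Res. Logist. Quart. 2 (1955) 39–45.

[5] R. G. Jeroslow: *Asymptotic linear programming*, Oper. Res. 21 (1973) 1128–1141.

[6] W. D. Morris, J. Lawrence: *Geometric properties of hidden Minkowski matrices*, SIAM J. Matrix Anal. Appl. 10 (1989) 229–232.

[7] I. Nasonov, G. Panina: *On $2n+4$ normals conjecture for convex polytopes in $\mathbb R^n$*, arXiv:2510.22695 (2025).

[8] I. Nasonov, G. Panina, D. Siersma: *Concurrent normals problem for convex polytopes and Euclidean distance degree*, Acta Math. Hungar. 174 (2024); arXiv:2406.01773.

[9] J.-S. Pang, R. Chandrasekaran: *Linear complementarity problems solvable by a polynomially bounded pivoting algorithm*, Math. Programming Study 25 (1985) 13–27.

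[10] J. Pavlík: *Thales's theorem in higher dimensions*, arXiv:2611.14277 (2026).

[11] A. Seeger: *Critical values of multilinear forms under conic constraints*, J. Convex Analysis 31 (2024) 1227–1244.

[12] W. Whiteley: *A matroid on hypergraphs, with applications in scene analysis and geometry*, Discrete Comput. Geom. 4 (1989) 75–95.
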